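# Pursuit of a Stumbling Evader on a Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patek and Bertsekas illustrated stochastic shortest path games with a chase around a square table, in which moves are simultaneous and each move of the evader fails with probability $\varepsilon$. We study this game on an arbitrary connected graph with $n$ vertices. We show that (i) the equilibrium capture time from the worst initial state is $\rho/\varepsilon+O(1)$, where the integer $\rho$ is the radius of capture in the game of cops and robbers, and a pursuer who does not randomize needs $(\rho+1)/\varepsilon+O(1)$; (ii) among graphs with $\rho=0$, where alternating moves allow capture in fewer than $n$ rounds, the largest value of the bounded term is $2^{n+O(\log n)}$; and (iii) among all graphs it is $2^{\Theta(n^2)}$. Result (ii) also determines, up to a polynomial factor, the worst-case capture time for one cop in simultaneous-move cops and robbers.

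**Key words.** stochastic shortest path games, pursuit and evasion, cops and robbers, capture time, radius of capture

**AMS subject classifications.** 91A15, 91A24, 05C57

## 1. Introduction

This paper concerns a family of stochastic shortest path games suggested by the closing example of Patek and Bertsekas [13]. There, a pursuer and an evader move simultaneously among the four corners of a table. The evader stumbles, and remains in place, with probability $\varepsilon=1-p$. The equilibrium capture time is $1/\varepsilon$ from adjacent corners and $1/\varepsilon+1$ from opposite corners. We ask what the two terms of the last expression measure. On a general graph, what is the coefficient of $1/\varepsilon$, and how large can the remainder be?

Pursuit on graphs has mostly been studied with alternating, error-free moves. Nowakowski and Winkler [12] and Quilliot [14] characterized the *cop-win* graphs, on which a single pursuer succeeds. Gavenčiak [6] showed that their largest capture time is $n-4$ for $n\ge7$. Longer games are possible with several pursuers, as shown by Brandt, Emek, Uitto, and Wattenhofer [2] and by Kinnersley [9], who also treats directed graphs. In [1] and [3], the pursuer is only required to come within a given distance of the evader. In [10], the evader moves entirely at random.

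The closest work is that of Konstantinidis and Kehagias [11], who consider simultaneous moves without stumbles. They show that the number of pursuers required is unchanged, because a pursuer can guess the evader's moves. Guessing gives only an exponential or larger bound on the capture time. Isler and Karnad [8] use guessing for a pursuer with limited visibility, and show that exponential time can then be necessary. We know of no earlier superpolynomial lower bound for a pursuer who always sees the evader's position.

In this paper, we show that the coefficient of $1/\varepsilon$ is always an integer: it is the least distance $\rho$ that the pursuer can force when moves alternate. To first order, randomizing is as good as seeing the evader's move, and it saves exactly one stumble. The harder question is the size of the remainder. On cop-win graphs its maximum lies between $2^{n-13}/n^5$ and $n^22^{n-1}$. On graphs with $\rho=1$ it can already be $2^{\Omega(n^2)}$, and on no graph does it exceed $n^22^{n^2}$.

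Our lower bounds use two known devices. One is to make a player start over after a wrong guess, as in the concurrent games of [7]. The other is to drive the players around cycles of coprime lengths, as in [2, 9]. The difficulty is to realize these devices with one pursuer on an undirected graph, where either player may use every edge. For the sharp base $2$, almost every vertex must serve both players.

Section 2 defines the game, and Section 3 collects what we need about alternating moves. The main results are in Section 4. Section 5 returns to the table and shows that other initial states can behave quite differently. The Appendix verifies the distances in one construction.

## 2. Mathematical Formulation

Let $G$ be a connected simple graph with $n\ge2$ vertices and distance function $d$. Let $N[v]$ consist of $v$ and its neighbors. A *state* is a pair $(c,r)$, giving the positions of the pursuer and the evader. The game terminates when $c=r$.

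At each stage the players simultaneously choose $c'\in N[c]$ and $r'\in N[r]$. Independently of everything else, the stage is a *stumble* with probability $\varepsilon\in(0,1)$, whether or not $r'=r$. The next state is $(c',r)$ after a stumble and $(c',r')$ otherwise. Exchanging positions along an edge is not a capture. Each stage costs the pursuer one unit. Policies may be randomized and may depend on the history.

The *chasing policy* always moves the pursuer one step along a shortest path to the evader's current vertex.

**Lemma 2.1.** *From $(c,r)$, the chasing policy has expected cost at most $d(c,r)/\varepsilon$ against every evader.*

*Proof.* The distance never increases, and it decreases at each stumble. The $k$th stumble occurs at expected time $k/\varepsilon$. **Q.E.D.**

Thus a proper policy exists, and prolonging the game has infinite cost. By [13, Propositions 4.5 and 4.6], there are stationary equilibrium policies, and the equilibrium cost $x^*$ is the unique solution of

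$$
x(c,r)=1+\operatorname*{val}_{c'\in N[c],\;r'\in N[r]}\big[(1-\varepsilon)x(c',r')+\varepsilon x(c',r)\big]\quad(c\ne r),\qquad x(c,c)=0. \tag{2.1}
$$

Here val is the value of a matrix game in mixed strategies. These policies are also optimal among history-dependent randomized policies [15, Theorem 2.1]. Any cost that either player can guarantee is therefore a bound on $x^*$.

Our object of study is

$$V=\max_{c,r}x^*(c,r).$$

For comparison, let $V^{\rm det}$ be the infimum of the worst-case expected cost over pursuers who do not randomize. Let $V^{\rm alt}$ be the same infimum over pursuers who choose $c'$ after seeing the evader's new position. The worst case is taken over initial states and policies of the evader. Clearly $V^{\rm alt}\le V\le V^{\rm det}$.

## 3. Connection to Cops and Robbers

In the *alternating game* there are no stumbles. In each round the evader moves, and then the pursuer replies. For an integer $k\ge0$, define

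$$W_k^0=\{(c,r):d(c,r)\le k\},$$

$$W_k^{t+1}=W_k^t\cup\{(c,r):\ \forall r'\in N[r]\ \ \exists c'\in N[c]\ \ (c',r')\in W_k^t\}.$$

These sets stop growing at some $t<n^2$. Their union $W_k$ is the set of states from which the pursuer can force distance at most $k$, either initially or at the end of a round. Put

$$\rho(c,r)=\min\{k:(c,r)\in W_k\},\qquad \rho=\max_{c,r}\rho(c,r).$$

Then $\rho$ is the least radius of capture for which one pursuer wins [1, 3], and the recursion computes it in polynomial time.

The graph is cop-win exactly when $\rho=0$. By [12, 14], this holds if and only if $G$ is *dismantlable*. This means that the vertices can be ordered $v_1,\dots,v_n$ so that, for each $k\ge2$, some $f(v_k)\in\{v_1,\dots,v_{k-1}\}$ satisfies

$$N[v_k]\cap\{v_1,\dots,v_k\}\subseteq N[f(v_k)]. \tag{3.1}$$

**Lemma 3.1.** *For every state $(c,r)$:*

1. *There is $r'\in N[r]$ such that $\rho(c',r')\ge\rho(c,r)$ for all $c'\in N[c]$.*
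2. *For all $c'\in N[c]$, we have $\rho(c',r)\ge\rho(c,r)-1$.*

*Proof.* Part 1 is trivial when $\rho(c,r)=0$. When $k=\rho(c,r)\ge1$, it follows from $(c,r)\notin W_{k-1}$.

For part 2, let an imaginary pursuer start at $c'$ and force distance at most $\rho(c',r)$. The real pursuer starts at $c$ and always moves to the imaginary pursuer's previous position. The two are never more than one edge apart, so $\rho(c,r)\le\rho(c',r)+1$. **Q.E.D.**

Next we count the walks that a winning pursuer may have to make. Set

$$
(\ell,w)=\begin{cases}(2n,\ n2^{n-2}),&\rho=0,\\ (n^2,\ 2^{n^2}),&\rho\ge1.\end{cases} \tag{3.2}
$$

**Lemma 3.2.** *For each initial state, there are a strategy for the pursuer in the alternating game and a family of at most $w$ walks of length at most $\ell$ with the following property. Against every evader the strategy reaches distance at most $\rho$, and until then the pursuer follows one of the walks.*

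*Proof.* Suppose $\rho\ge1$. Call the least $t$ with $(c,r)\in W_\rho^t$ the rank of $(c,r)$. The pursuer can decrease the rank in every round until it is zero. Such a play has fewer than $n^2$ rounds and is determined by the set of states that it visits. There are at most $2^{n^2}$ such sets.

For $\rho=0$ we use the standard shadow strategy [4, 12]. Let $R_n$ be the identity. Let $R_{k-1}$ be $R_k$ followed by the map that sends $v_k$ to $f(v_k)$ and fixes the other vertices. By (3.1), $R_k$ maps into $\{v_1,\dots,v_k\}$ and sends adjacent vertices to adjacent or equal vertices.

The pursuer first takes a fixed shortest path to $v_1$, so that $c=R_1(r)$. Suppose now that $c=R_j(r)\ne r$, and let $k>j$ be least with $R_k(r)\ne c$. Then $R_k(r)=v_k$ and $c=f(v_k)$. When the evader moves to $r'$, the vertex $R_k(r')$ belongs to $N[c]$ by (3.1), and the pursuer moves there. Either this is a capture, or the argument repeats with a larger $k$.

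From $v_1$ onward the walk is therefore $v_1,f(v_{k_1}),\dots,f(v_{k_m}),z$, where $3\le k_1<\dots<k_m\le n$ and $z$ is the vertex of capture. It is determined by $z$ and a subset of $\{3,\dots,n\}$. The total length is less than $2n$. **Q.E.D.**

## 4. Main Results

Sections 4.1 and 4.2 give guarantees for the pursuer and the evader, respectively. In Section 4.3 we combine them and construct the extremal graphs.

### 4.1. Policies for the Pursuer

The first lemma is the guessing argument of [8, 11], applied to the walks just counted.

**Lemma 4.1.** *The pursuer can reach distance at most $\rho$ in expected time at most $\ell w$. Consequently $V\le\rho/\varepsilon+\ell w$.*

*Proof.* In one attempt, the pursuer privately selects a walk uniformly from the family of Lemma 3.2 for the current state, and follows it.

Fix the stumbles and the evader's random choices, which are independent of this selection. Each new position of the evader is then a function of the pursuer's earlier positions. Playing the strategy of Lemma 3.2 against this function singles out a walk in the family. If that walk is selected, the actual play coincides with the alternating play until the distance is at most $\rho$.

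Each attempt thus succeeds with conditional probability at least $1/w$ and takes at most $\ell$ stages. After the first success the pursuer chases, and Lemma 2.1 applies. **Q.E.D.**

**Lemma 4.2.** *We have $V^{\rm alt}\le\rho/\varepsilon+n^2$ and $V^{\rm det}\le(\rho+1)/\varepsilon+n^2$.*

*Proof.* A pursuer who sees the evader's new position treats a stumble as a decision to stay. He reaches distance at most $\rho$ within $n^2$ stages and then chases.

For the second bound, write $(c_t,r_t)$ for the state after $t$ stages. The pursuer sets $c_1=c_0$, and thereafter chooses $c_{t+1}$ as the reply to $r_t$ in the alternating game. For some $t<n^2$ he obtains $d(c_{t+1},r_t)\le\rho$, which implies $d(c_t,r_t)\le\rho+1$. At that time he begins to chase. **Q.E.D.**

### 4.2. Policies for the Evader

**Lemma 4.3.** *From $(c,r)$ the evader can guarantee expected cost at least $\rho(c,r)/\varepsilon$, even against a pursuer who sees her new position before moving. Moreover, $V^{\rm det}\ge(\rho+1)/\varepsilon$.*

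*Proof.* The evader always attempts the move in part 1 of Lemma 3.1. Then $\rho(c_t,r_t)$ decreases only at stumbles, and by part 2 it decreases by at most one. It is zero at capture. This proves the first assertion.

Against a deterministic pursuer, the evader knows $c_{t+1}$ before she moves. Put $k_t=\rho(c_{t+1},r_t)$. We can choose a nonterminal initial state with $k_0\ge\rho$. This is trivial for $\rho=0$. Otherwise, take $(c,r)$ with $\rho(c,r)=\rho$ and start at $(c,r')$, with $r'$ as in Lemma 3.1.

While $k_t\ge1$, the evader attempts the move given by Lemma 3.1 for the state $(c_{t+1},r_t)$. She is not captured at this stage, whether or not she stumbles. Also $k_{t+1}\ge k_t$ if she does not stumble, and $k_{t+1}\ge k_t-1$ if she does. When $k_t=0$, she attempts any move in $N[r_t]\setminus\{c_{t+1}\}$. Capture therefore requires a stumble at a time when $k_t=0$, and so at least $\rho+1$ stumbles in all. **Q.E.D.**

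The next lemma gives lower bounds on the remainder.

**Lemma 4.4.** *Let $k\ge0$ be an integer and let $L>0$. Let $Z$ be a set of vertices such that $\rho(c,r)\ge k$ whenever $r\in Z$ and $d(c,r)\ge k$. Suppose that certain states are designated admissible and are given weights $\Phi\ge0$, so that:*

1. *Every admissible state has $r\in Z$ and $d(c,r)\ge k+1$, and some admissible state has weight zero.*
2. *At each admissible state with $\Phi(c,r)<L$, the evader has a random move $r'$ such that, for every $c'\in N[c]$, the state $(c',r')$ is surely admissible and $\mathbb E\,\Phi(c',r')\le\Phi(c,r)+1$.*

*Then*

$$V\ge\frac k\varepsilon+\frac{L}{1+\varepsilon L}.$$

*Proof.* Start at an admissible state of weight zero. The evader uses the given moves until the first time $\theta$ at which she has stumbled or the weight is at least $L$. There is no capture before $\theta$.

Let $\Psi_t$ be the current weight for $t<\theta$, and let $\Psi_t=L$ for $t\ge\theta$. On $\{t<\theta\}$, the conditional expectation of $\Psi_{t+1}$ is at most

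$$(1-\varepsilon)(\Psi_t+1)+\varepsilon L\le\Psi_t+1+\varepsilon L.$$

Hence $\mathbb E\Psi_t\le(1+\varepsilon L)\mathbb E\theta$. We may assume that $\mathbb E\theta$ is finite, and bounded convergence then gives $L\le(1+\varepsilon L)\mathbb E\theta$.

At time $\theta$ the evader is in $Z$, at distance at least $k$ from the pursuer. By Lemma 4.3 she can guarantee a further $k/\varepsilon$. **Q.E.D.**

### 4.3. The Equilibrium Capture Time

**Proposition 4.5.** *For every connected graph and every $\varepsilon\in(0,1)$,*

$$0\le V-\frac\rho\varepsilon\le\min\Big\{\frac1\varepsilon+n^2,\ n^22^{n^2}\Big\}, \tag{4.1}$$

$$0\le V^{\rm alt}-\frac\rho\varepsilon\le n^2,\qquad 0\le V^{\rm det}-\frac{\rho+1}\varepsilon\le n^2.$$

*In particular, as $\varepsilon\to0$, both $\varepsilon V$ and $\varepsilon V^{\rm alt}$ tend to $\rho$, while $\varepsilon V^{\rm det}$ tends to $\rho+1$.*

*Proof.* Combine Lemmas 4.1–4.3 with $V^{\rm alt}\le V\le V^{\rm det}$. **Q.E.D.**

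The remainders for $V^{\rm alt}$ and $V^{\rm det}$ are polynomial in $n$. We now determine the size of the remainder for $V$.

**Proposition 4.6.** *Every cop-win graph on $n$ vertices has $V\le n^22^{n-1}$. For every $n\ge64$ there is a cop-win graph on $n$ vertices such that, for all $\varepsilon$,*

$$V\ge\frac{L}{1+\varepsilon L},\qquad\text{where }L\ge\frac{2^{n-13}}{n^5}.$$

*Proof.* The upper bound follows from Lemma 4.1 and (3.2).

For the lower bound, let $s=\lceil\log_2n\rceil+1$ and $M=n-s-1$, so that $M\ge4s$. The vertices are $v_1,\dots,v_M$, a set $E=\{e_1,\dots,e_s\}$, and one further vertex $h$. Subscripts of $e$ are read modulo $s$. The edges are as follows:

- $v_k$ is adjacent to $v_l$ when $1\le|k-l|\le s$;
- $v_k$ is adjacent to $e_k$;
- $h$ is adjacent to $v_1,\dots,v_s$ and to all of $E$.

Delete $v_M,v_{M-1},\dots,v_{s+1}$ in this order. When $v_k$ is deleted, its closed neighborhood is $\{v_{k-s},\dots,v_k,e_k\}$, which lies in $N[v_{k-s}]$. All remaining vertices lie in $N[h]$. The graph is therefore dismantlable.

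We apply Lemma 4.4 with radius zero and $Z$ the set of all vertices. Put

$$\lambda=2(1-2^{1-s}),\qquad L=\lambda^{M-4s}.$$

The admissible states are the nonterminal states of three types:

1. $r\in E\cup\{h\}$.
2. $r=v_k$ with $k>2s$, and $c\notin N[e_k]$.
3. $r=v_k$ with $k>2s$, and $c$ is $h$, or $e_k$, or some $v_l$ with $l<k$ and $l\equiv k\pmod s$.

Thus, when $r=v_k$ with $k>2s$, the only excluded positions of the pursuer are the $v_l$ with $l\ge k$ and $l\equiv k$. States of type 3 have weight $\lambda^{k-3s}$, and the others have weight zero. Every move prescribed below ends outside $N[c]$, so the resulting state is nonterminal.

*Type 1.* If $r=h$, then $N[c]$ contains only one vertex of $E$, and the evader moves to another. Suppose $r=e_a$ with $1\le a\le s$. She moves to $h$ if $h\notin N[c]$. Otherwise $c$ is $h$, another vertex of $E$, or some $v_l$ with $l\le s$, and she moves to $v_{a+2s}$. Every $v_l\in N[c]$ with $l\equiv a$ then has $l\le2s$. The new state is admissible and has weight at most $1$.

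*Type 2.* She moves to $e_k$, and the new state has type 1.

*Type 3.* Here $\Phi<L$ means $k<M-s$. There are three cases.

If $c=h$, or $c=v_l$ with $l\le k-2s$, she stays. The new state is admissible, and the weight does not increase.

If $c=e_k$, she moves to $v_{k-1}$, or to $v_{k+1}$ when $k=2s+1$. No $v_l$ in her new residue class belongs to $N[c]$. The new state is admissible and has weight at most $\max\{\Phi,1\}$.

If $c=v_{k-s}$, she moves to $v_{k+j}$ with probability

$$q_j=\frac{2^{-j}}{1-2^{1-s}},\qquad j=1,\dots,s-1.$$

Since $k-s>s$, the pursuer cannot move to $h$. He moves to $e_k$ or to some $v_l$ with $l\le k$, so the new state is admissible. His new vertex lies in $N[e_{k+j}]$ for at most one $j$. The expected new weight is thus at most

$$\Phi\max_jq_j\lambda^j=\Phi\max_j(1-2^{1-s})^{j-1}=\Phi.$$

The hypotheses of Lemma 4.4 hold. Finally, $2n\le2^s<4n$ gives

$$L\ge2^{n-5s-1}(1-1/n)^n\ge2^{n-5s-3}\ge2^{n-13}/n^5.$$

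**Q.E.D.**

For $\rho=0$, the guarantees in Lemmas 4.1 and 4.4 hold, with the same proofs, at $\varepsilon=0$. The evader above never attempts to enter $N[c]$ before time $\theta$, so it is also immaterial whether exchanging positions counts as a capture. Hence *the largest expected capture time in simultaneous-move cops and robbers, over cop-win graphs on $n$ vertices, is $2^{n+O(\log n)}$.*

In a cop-win graph, the pursuer's progress can be measured by a vertex of the dismantling order. In the next construction it is measured by a pair of vertices.

**Proposition 4.7.** *For every $n\ge109$ there is a graph on $n$ vertices with $\rho=1$ such that, for all $\varepsilon$,*

$$V\ge\frac1\varepsilon+\frac L{1+\varepsilon L},\qquad\text{where }L\ge2^{(n-84)^2/576}.$$

*Proof.* Let $M=\lfloor(n-61)/24\rfloor\ge2$. The graph has twelve *columns*, indexed by $\alpha\in\mathbb Z_{12}$, and one further vertex $h$. Column $\alpha$ consists of vertices $m_\alpha,g_\alpha,e_\alpha$ and the sets

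$$A_\alpha=\{a_{\alpha,i}:0\le i\le M\},\qquad B_\alpha=\{b_{\alpha,j}:j\in\mathbb Z_{M+1}\}.$$

Put $B=\bigcup_\alpha B_\alpha$ and $E=\{e_\alpha:\alpha\in\mathbb Z_{12}\}$. Write $\alpha\to\beta$ if $\beta-\alpha\in\{3,5\}$. Note that $\alpha\to\beta$ excludes $\beta\to\alpha$. Let $i^+=i+1$ for $i<M$, and let $M^+=1$. The edges are as follows:

- for $\alpha\to\beta$, join $a_{\alpha,i}$ to $a_{\beta,i^+}$ and $b_{\alpha,j}$ to $b_{\beta,j+1}$ (moves in this direction are called *forward*);
- join $m_\alpha$ to all of $A_\alpha\cup B_\alpha$, and to all of $A_\beta$ for $\alpha\to\beta$;
- join $g_\alpha$ to all of $A_\alpha$, to $e_\alpha$, and to $h$;
- join $e_\alpha$ to all of $B_\alpha$ and to $e_{\alpha\pm1}$;
- join $h$ to $a_{\alpha,0}$, and join $a_{\alpha,M}$ to $b_{\alpha,0}$.

There are $24M+61$ vertices. To obtain exactly $n$, replace $h$ by a clique of copies with the same neighbors. Everything said about $h$ applies to each copy.

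Say that $c$ *covers* $v$ if $d(c,v)\le2$. Lemma A.1 lists the vertices of $B\cup E$ covered from the relevant positions. We use that list throughout.

*The radius is one.* Each $r\in B\cup E$ has two neighbors in its own set, $B$ or $E$. By Lemma A.1, the corresponding edges lie in no triangle. For any $c\ne r$, the evader can therefore stay or move so as to be in $(B\cup E)\setminus N[c]$. Hence

$$\rho(c,r)\ge1\qquad(r\in B\cup E,\ c\ne r). \tag{4.2}$$

Conversely, in the alternating game the pursuer reaches distance at most one as soon as the evader ends a move on a covered vertex. He walks to $h$, which covers every vertex outside $B$. The evader must next move to some $b_{\alpha,j}$, and he replies with $a_{\alpha,0}$.

At any state $(a_{\alpha,i},b_{\alpha,j})$, he covers all her options except possibly the two forward moves. Indeed, he covers $m_\alpha$, $b_{\alpha,j}$ and $a_{\alpha,M}$ through $m_\alpha$, and $e_\alpha$ through $g_\alpha$. For $\gamma\to\alpha$ he covers $b_{\gamma,j-1}$ through $m_\gamma$. So she moves forward, and he moves forward into the same column. After the first such round, the two indices cycle with the coprime periods $M$ and $M+1$. They eventually equal $(M,0)$, and the players are then adjacent. Thus $\rho=1$.

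*The admissible states.* For $0\le t<M(M+1)$, let $(i_t,j_t)$ be the pair of indices obtained from $(0,0)$ by $t$ forward moves. These pairs are distinct. None equals $(M,0)$, and only the last equals $(M-1,M)$.

A state is admissible if $d(c,r)\ge2$ and it has one of the following types:

1. $r\in E$ and $c\ne h$.
2. $r\in B_\alpha$, and $c$ does not cover $e_\alpha$.
3. $r\in B_\alpha$, and $c\in B\cup E$ covers $e_\alpha$.
4. $c=h$, and $r$ is $e_\alpha$, $b_{\alpha,0}$ or $b_{\alpha,1}$.
5. $r=b_{\alpha,0}$, and $c=g_\gamma$ covers $e_\alpha$.
6. $(c,r)=(a_{\alpha,i_t},b_{\alpha,j_t})$.

States of type 6 have weight $2^t$, and the others have weight zero. Put $L=2^{M(M+1)-1}$.

*The evader's moves.* Each move below ends on a vertex not covered by $c$, so the new distance is at least two.

*Type 1.* Let $r=e_\alpha$. A vertex other than $h$ covers all of $e_{\alpha-1},e_\alpha,e_{\alpha+1}$ only if it lies in $N[e_\alpha]$. She therefore moves to an uncovered one of these three. The new type is 1 or 4.

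*Type 2.* She moves to $e_\alpha$. The new type is 1 or 4.

*Type 3, with $c=e_\gamma$.* Here $\alpha-\gamma\in\{\pm1,\pm2\}$. She stays if the difference is even, and otherwise moves forward to column $\alpha+3$. Her new column $\beta$ has $\beta-\gamma$ even and nonzero, so she is uncovered. The only vertex of $N[c]$ outside $B\cup E$ is $g_\gamma$, which does not cover $e_\beta$. The new type is 2 or 3.

*Type 3, with $c\in B_\gamma$.* Here $\alpha-\gamma$ is odd or zero. If it is odd, she stays. If it is zero, she moves forward, to a vertex whose only neighbor in $B_\gamma$ is $r$. In both cases her new column $\beta$ has $\beta-\gamma$ odd and she is not adjacent to $c$, so she is uncovered. Outside $B\cup E$, the set $N[c]$ contains at most $m_\gamma$ and $a_{\gamma,M}$, and neither covers $e_\beta$. The new type is 2 or 3.

*Type 4.* She moves to, or stays at, a vertex $b_{\beta,0}$. The pursuer can reach only $h$, a vertex $g_\gamma$, or a vertex $a_{\gamma,0}$. The new type is 2, 4, 5, or 6 with $t=0$. The new weight is at most $1$.

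*Type 5.* She moves to $b_{\beta,1}$ with $\beta=\alpha+3$, so that $\beta-\gamma\in\{2,3,4\}$. Neither $g_\gamma$ nor any vertex of $A_\gamma$ covers $e_\beta$. The pursuer's other options are $e_\gamma$ and $h$. The new type is 2, 3 or 4.

*Type 6.* Since $\Phi<L$, the pair $(i_t,j_t)$ is neither $(M,0)$ nor $(M-1,M)$. Both forward moves are therefore uncovered. She chooses between them with equal probabilities, arriving in column $\beta$. At most three kinds of vertices in $N[c]$ cover $e_\beta$:

- $h$, available only when $t=0$, which gives type 4;
- $b_{\alpha,0}$, available only when $i_t=M$, which gives type 3;
- $a_{\beta,i_{t+1}}$, which gives type 6 and doubles the weight.

All other moves give type 2. Any fixed move of the pursuer doubles the weight with probability at most $1/2$, and otherwise makes it zero. The expected weight does not increase.

By (4.2), Lemma 4.4 applies with $k=1$ and $Z=B\cup E$. Finally, $L\ge2^{M^2}$ and $M\ge(n-84)/24$. **Q.E.D.**

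Together with (4.1), this shows that the maximum of $\sup_\varepsilon(V-\rho/\varepsilon)$ over graphs on $n$ vertices is $2^{\Theta(n^2)}$. The term $1/\varepsilon$ in (4.1) is sharp as well. On both families of graphs, $\varepsilon V\ge\rho+\varepsilon L/(1+\varepsilon L)$. Randomization thus saves almost no part of a stumble until $\varepsilon$ falls to the order of $1/L$.

## 5. An Example: The Table with a Dead End

On the square, $\rho=1$, and adjacent corners have $\rho(c,r)=d(c,r)=1$. Lemmas 2.1 and 4.3 recover the cost $1/\varepsilon$ found in [13].

Proposition 4.5 also gives $V^{\rm det}\ge2/\varepsilon$, so the pursuer must randomize at opposite corners. Suppose he goes clockwise with probability $u$ and counterclockwise otherwise. Against a clockwise evader, followed by equilibrium play, he pays $2+u(1-\varepsilon)(1+1/\varepsilon)$. This is at most $1+1/\varepsilon$ only if $u\le1/(1+\varepsilon)$. The same restriction applies to $1-u$. It should be added to the description of the optimal decisions in [13, Section 5], and it does not affect the costs computed there.

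The maximum over initial states is essential in Proposition 4.5. Attach a leaf $z$ to a corner $o$ of the square, and let $x=x^*(o,z)$. As before, every state at distance one with the evader on the square has cost $1/\varepsilon$. For the pursuer at $o$, retreating to another corner is therefore dominated by advancing to $z$. With rows "stay, advance" and columns "stay, run," equation (2.1) becomes

$$x=1+\operatorname{val}\begin{bmatrix}x&\varepsilon x\\0&(1-\varepsilon)/\varepsilon\end{bmatrix}.$$

For $\varepsilon\le1/2$, Lemma 2.1 gives $\varepsilon x\le1\le(1-\varepsilon)/\varepsilon$. The matrix then has value $x/(1+\varepsilon x)$, and so

$$x^*(o,z)=\frac12+\sqrt{\frac14+\frac1\varepsilon}.$$

This is an instance of the waiting phenomenon in Everett's recursive games [5]. The pursuer must advance only rarely, because the evader might slip past him. An individual state can thus have cost of order $\varepsilon^{-1/2}$, although the cost of the worst state is always an integer multiple of $1/\varepsilon$ plus a bounded term.

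## Appendix A. Distances in the Graph of Proposition 4.7

**Lemma A.1.** *No edge inside $B$ or inside $E$ lies in a triangle. The vertex $h$ covers exactly the vertices outside $B$. A vertex $c$ in column $\gamma$ covers $e_\alpha$ exactly in the following cases:*

| $c$ | $\alpha-\gamma$ |
|---|---|
| $m_\gamma$, or a vertex of $A_\gamma$ | $0$ |
| $g_\gamma$ | $0,\pm1$ |
| $e_\gamma$ | $0,\pm1,\pm2$ |
| a vertex of $B_\gamma$ | $0,\pm1,\pm3,\pm5$ |

*Furthermore:*

1. *Within $B$, the vertex $g_\gamma$ covers only $B_\gamma$.*
2. *The vertex $e_\gamma$ covers a vertex of $B_\beta$ only if $\beta-\gamma$ is zero or odd.*
3. *If $\beta-\gamma$ is odd, a vertex of $B_\gamma$ and a vertex of $B_\beta$ have no common neighbor.*
4. *If $\gamma\to\beta$, then $a_{\gamma,i}$ covers $b_{\beta,j+1}$ only if $(i,j)$ is $(M,0)$ or $(M-1,M)$.*

*Proof.* Three facts follow from the list of edges.

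- The set $E$ induces a cycle of length twelve, and the neighbors of $e_\alpha$ outside $E$ are $g_\alpha$ and the vertices of $B_\alpha$.
- An edge inside $B$ changes the column by $\pm3$ or $\pm5$, and so changes its parity.
- The vertices outside $B$ with a neighbor in $B_\beta$ are $m_\beta$, $e_\beta$ and $a_{\beta,M}$.

The first fact shows that no edge inside $E$ lies in a triangle. It also gives the table, since the vertices covering $e_\alpha$ are those in the closed neighborhoods of $g_\alpha$, of $e_{\alpha\pm1}$, and of the vertices of $B_\alpha$. The other two facts give statements 1–3, and statement 3 excludes triangles on edges inside $B$.

The vertex $h$ reaches $A_\alpha$ and $e_\alpha$ through $g_\alpha$, and $m_\alpha$ through $a_{\alpha,0}$. No vertex of $N[h]$ lies in $B$ or has a neighbor there.

For statement 4, the two vertices are not adjacent, so they must have a common neighbor. The vertex $a_{\gamma,i}$ is adjacent to neither $m_\beta$ nor $e_\beta$. A common neighbor in $B$ must be $b_{\gamma,0}$, which requires $(i,j)=(M,0)$. The only remaining candidate is $a_{\beta,M}$, which requires $(i,j)=(M-1,M)$. **Q.E.D.**
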